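\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\begin{abstract}
Set-based controller synthesis for discrete-time linear systems with polytopic input and disturbance sets repeatedly applies a backward operator to unions of polytopes. For disturbance sets with non-empty interior, we determine in every state dimension $n$ how fast the number of hyperplanes of the $k$-th iterate of a fixed instance can grow. This case was left open by Zhong, Zamani, and Caccamo. When the constraints are compact unions of polytopes, the worst case is bounded for $n=1$, $2^{\Theta(k)}$ for $n=2$, and $2^{2^{\Theta(k)}}$ for $n\ge3$. For invariance of a single polytope, it is $\Theta(k)$ for $n=2$, $2^{\Theta(k)}$ for $n=3$, and $2^{2^{\Theta(k)}}$ for $n\geq4$. Without disturbances, the growth is at most singly exponential. The lower bounds come from specially constructed systems with $n$ inputs. For the doubly exponential examples, exact lifted descriptions of the iterates have exponential size, and piecewise affine controllers with maximal domain have doubly exponential size. We also give five-dimensional convex instances, depending on $\varepsilon$, on which the terminating $\varepsilon$-expansion scheme returns a polytope with $2^{2^{\Omega(1/\varepsilon)}}$ facets.
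\end{abstract}

\title[Doubly Exponential Growth in Set-based Synthesis]{Set-based Synthesis for Uncertain Linear Systems: Doubly Exponential Growth and Its Dimension Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Controllers that keep a disturbed linear system within given constraints are commonly obtained from a backward iteration on sets due to Bertsekas~\cite{Ber}. Zhong, Zamani, and Caccamo~\cite{ZZC} use this iteration to enforce $\omega$-regular properties. They run it on the product of the system with an automaton, and call its limit the maximal hybrid controlled invariant (HCI) set. The method needs no grid, so its cost is governed by the size of the sets that it produces. Section~5 of~\cite{ZZC} bounds this size explicitly for disturbance-free systems of dimension at most three. It poses as an open problem the case for which the method is designed, in which the disturbance set has non-empty interior. This paper determines the worst-case growth in that case for every dimension.

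\subsection{Related Works}
The backward iteration is treated in~\cite{BM} for polytopes and in~\cite{RKML} for their unions. Variants that terminate are given in~\cite{RT,ZZC}, and convergence rates of backward reachable sets in~\cite{LO}. Since the iterates often become large, implicit descriptions~\cite{ALOT} and constrained zonotopes~\cite{YZJO} are used to under-approximate them. In the convex case, the $k$-th iterate is the feasible set of feedback min-max model predictive control with horizon $k$. It is a projection of a scenario-tree polyhedron of size $2^{O(k)}$~\cite{SM}, and it admits piecewise affine controllers~\cite{BBM}.

Some obstacles are known for a single step in growing dimension. Unless $\mathrm{P}=\mathrm{NP}$, the Pontryagin difference of a constrained zonotope and a zonotope cannot be computed in polynomial time~\cite{YZJO}. Checking controlled invariance of a polytope given by inequalities is coNP-complete~\cite{VH}. These results do not address the iterates of one fixed system.

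The closest lower bounds come from logic. Eliminating quantifiers from linear formulas over the reals has doubly exponential cost~\cite{Wei,BD}; see~\cite{DH} for polynomial formulas. We borrow the idea, used in~\cite{BD}, of repeatedly composing a sawtooth function with itself. Those constructions have auxiliary variables and arbitrary Boolean connectives at their disposal. In the convex setting below, the only memory is one polytope in $\R^4$, and the same operation is applied to it at every step. To compose functions there, we use Hartman's observation that differences of convex functions are closed under composition~\cite{Har}. Geometrically, this step is related to the deformed products of~\cite{AZ}.

Our doubly exponential upper bound is a standard elimination argument. The planar upper bound rests on the linear complexity of the Minkowski sum of a polygonal set and a fixed convex polygon, which is due to Kedem, Livne, Pach, and Sharir~\cite{KLPS}.

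\subsection{Contribution}
Theorem~\ref{thm:main} gives matching upper and lower bounds on the growth of the iterates in each dimension. Doubly exponential growth is possible exactly from dimension three for general instances, and exactly from dimension four for invariance of a polytope. It cannot occur without disturbances (Proposition~\ref{prop:upper}). The bounds concern the smallest description of each iterate, so removing redundant inequalities or merging polytopes does not avoid them. No complexity-theoretic hypothesis is used.

The main tool is a simulation theorem (Theorem~\ref{thm:sim}). Under a separation condition and a boundedness condition, a loop of operations on planar sets, each involving $n\ge 3$ variables, is carried out by the backward iteration of one time-invariant system of the \emph{same} dimension $n$. The length of the loop and the number of stored sets do not affect the dimension, which is why the thresholds come out exactly.

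These are asymptotic worst-case results. The systems have $n$ inputs, real coefficients, and purpose-built input and disturbance polytopes. We make no claim about typical systems.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:growth} states the main theorem and the upper bounds, and Section~\ref{sec:circ} develops the lower bounds. Section~\ref{sec:cons} draws consequences for synthesis, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Notations and Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $|\cdot|$ for the infinity norm and its induced matrix norm, $\BB^n$ for the closed unit ball, $\mathbf I_n$ for the identity matrix, and $\ee_1,\dots,\ee_n$ for the standard basis. Inequalities between vectors are component-wise. A \emph{P-collection} is a finite union of compact convex polytopes. The Minkowski sum is $Y+W$, and the Pontryagin difference is $Y\ominus W=\{x\mid x+W\subseteq Y\}$. Non-empty compact convex sets obey the cancellation law
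\begin{equation}\label{eq:cancel}
(Y+C)\ominus(W+C)=Y\ominus W .
\end{equation}
The preimage of $Y$ under a matrix $A$, invertible or not, is $A^{-1}Y$.

\subsection{Systems and Properties}
We consider systems
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w,\qquad x\in\R^n,\quad u\in U,\quad w\in W,
\end{equation}
where $U$ and $W$ are non-empty polytopes. The states that can be forced into a set $Y$ in one step form the set
\[
\pre(Y)=A^{-1}\big((Y\ominus W)+(-BU)\big).
\]

In~\cite{ZZC}, a property is given by a deterministic Streett automaton that reads labels of the state. Some transitions are removed so that all remaining infinite runs are accepting. For automaton states $q,q'$, let $K_{q,q'}$ be the set of $x$ whose label triggers a remaining transition from $q$ to $q'$. By determinism, these sets are pairwise disjoint for fixed $q$. As in~\cite{ZZC}, we assume that they are P-collections.

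\begin{definition}
An \emph{instance} consists of a system~\eqref{eq:sys} and such sets $K_{q,q'}$. Its \emph{iterates} are $I_0(q,q')=K_{q,q'}$ and
\begin{equation}\label{eq:iter}
I_{k+1}(q,q')=K_{q,q'}\cap\pre\Big(\bigcup\nolimits_{q''}I_k(q',q'')\Big).
\end{equation}
An \emph{invariance instance} has a single remaining transition, a self-loop with \emph{safe set} $K$, so that $I_0=K$ and $I_{k+1}=K\cap\pre(I_k)$. A \emph{convex instance} is an invariance instance in which $K$ is a polytope.
\end{definition}

The union in~\eqref{eq:iter} can be moved outside $\pre$, as in~\cite[Algorithm~1]{ZZC}, because $W$ is connected and the members of the union are compact and disjoint.

All our lower bounds use invariance instances with $B=\mathbf I_n$. For these we put $E_k=I_k\ominus W$. Then $E_0=K\ominus W$ and
\begin{equation}\label{eq:E}
E_{k+1}=\{x\in E_0\mid \forall w\in W\ \exists u\in U:\ A(x+w)+u\in E_k\}.
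\end{equation}

\subsection{Problem Formulation}
A family of $N$ hyperplanes partitions $\R^n$ into at most $(2N+1)^n$ \emph{cells}. These are the non-empty sets obtained by fixing the sign ($+$, $0$, or $-$) of each defining affine function.

\begin{definition}
A set $Y$ is \emph{polyhedral} if it is a union of cells of a finite family of hyperplanes. The least size of such a family is $\h(Y)$. For an instance, $\h(I_k)=\sum_{q,q'}\h(I_k(q,q'))$.
\end{definition}

For a full-dimensional polytope, $\h$ is the number of facets. Every description of $Y$ as a P-collection uses at least $\h(Y)$ inequalities. Conversely, a compact polyhedral set $Y$ is a union of at most $(2\h(Y)+1)^n$ closed cells, each given by at most $2\h(Y)$ inequalities. In fixed dimension, $\h$ is therefore polynomially equivalent to the size of the best P-collection.

\begin{problem}\label{prob}
For each $n$, determine how fast $\h(I_k)$ can grow with $k$ for a fixed instance whose disturbance set has non-empty interior.
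\end{problem}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance but not on $k$.

\begin{example}[Running example]
Let $n=2$, $A=\operatorname{diag}(10,1)$, $B=\mathbf I_2$, $v=(1,1)$, and
\[
W=\{w\mid |w_1|+|w_2|\le\tfrac18\},\qquad U=-A\big(W+\conv\{-v,v\}\big).
\]
Let $K=D+W$, where $D$ is the union of four horizontal segments of length $\frac14$ centered at $\pm(1,1)$ and $\pm(1,0)$.
\end{example}

\section{Growth of the Iterates}\label{sec:growth}
\subsection{Main Result}
The following theorem solves Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
For instances whose disturbance set has non-empty interior, the worst-case growth of $\h(I_k)$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
 & $n=1$ & $n=2$ & $n=3$ & $n\ge4$\\
\midrule
all instances & $\Theta(1)$ & $2^{\Theta(k)}$ & $2^{2^{\Theta(k)}}$ & $2^{2^{\Theta(k)}}$\\
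convex instances & $\Theta(1)$ & $\Theta(k)$ & $2^{\Theta(k)}$ & $2^{2^{\Theta(k)}}$\\
\bottomrule
\end{tabular}
\end{center}
In each entry, every instance satisfies the upper bound. For each $n$, one fixed invariance instance with $B=\mathbf I_n$ satisfies the lower bound for all large $k$.
\end{theorem}

The proof is completed in Appendix~\ref{app:lower}.

\subsection{Upper Bounds}
We start with a counting lemma.

\begin{lemma}\label{lem:proj}
If $Y\subseteq\R^d$ is polyhedral and $\pi:\R^d\to\R^n$ is affine, then
\[
\h(\pi Y)\le n\min\big\{2^{\h(Y)},\,(\h(Y)+1)^d\big\}.
\]
For polyhedral $Y,C\subseteq\R^n$, both $\h(Y+C)$ and $\h(Y\ominus C)$ are at most $n(\h(Y)+\h(C)+1)^{2n}$.
\end{lemma}

In particular, the Pontryagin difference of a union of overlapping polytopes, which is the difficulty singled out in~\cite{ZZC}, has polynomial size in fixed dimension. Affine preimages do not increase $\h$, and $\h$ is subadditive under Boolean operations. Hence every instance has a constant $C_0$ with
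\begin{equation}\label{eq:step}
\h(I_{k+1})+2\le(\h(I_k)+2)^{C_0}.
\end{equation}
In the same way, $\h(E_k)$ is polynomially bounded in $\h(I_k)$, and $\h(I_{k+1})$ is polynomially bounded in $\h(E_k)$.

\begin{proposition}\label{prop:upper}
The upper bounds of Theorem~\ref{thm:main} hold, and for $n\ge2$ they hold for every polytope $W$. If $W=\{0\}$, then $\h(I_k)=2^{O(k)}$ in every dimension.
\end{proposition}

Both results are proved in Appendix~\ref{app:upper}. The last assertion covers the dimensions $n\ge4$, for which~\cite{ZZC} gives no explicit bound.

\addtocounter{example}{-1}
\begin{example}[continued]
Appendix~\ref{app:lower} shows that $E_{k+1}=D\cap(A^{-1}E_k+\{-v,v\})$. The sets $E_k$ thus approach a Cantor set, and $E_k$ has at least $2^{k/2}$ components. This is the planar lower bound.
\end{example}

\section{Lower Bounds via Circuits}\label{sec:circ}
\subsection{Circuits on Planar Sets}
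For $P\subseteq\R^2$, let $\dn P=\{p'\mid p'\le p\text{ for some }p\in P\}$. We call $P$ a \emph{lower set} if $\dn P=P$. A \emph{frame} is an affine map $F:\R^n\to\R^2$ whose linear part $\bar F$ has rank two. The two rows of $\bar F$ are its \emph{normals}.

\begin{definition}\label{def:gate}
A \emph{gate} in dimension $n$ consists of input frames $F_1,\dots,F_r$, with $r\ge1$, and an output frame $G$. It maps lower sets $P_1,\dots,P_r$ to
\begin{equation}\label{eq:gate}
\dn\{Gx\mid x\in\R^n,\ F_jx\in P_j\text{ for all }j\}.
\end{equation}
It is \emph{admissible} if there are linearly independent $\alpha,\beta\in\R^n$ such that:
\begin{enumerate}
\item $\nu\cdot\beta>0$ for all normals $\nu$ of $F_1,\dots,F_r,G$;
\item the $r$ intervals $\conv\{\nu\cdot\alpha/\nu\cdot\beta\mid\nu\text{ a normal of }F_j\}$ are pairwise disjoint.
\end{enumerate}
A \emph{circuit} is a finite acyclic network of admissible gates with equally many inputs and outputs, in which a value may be used any number of times. It defines a map $\Psi$ on tuples of lower sets. We write $\Psi_R$ for the map obtained by adding the restriction $|x|\le R$ to~\eqref{eq:gate} in every gate.
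\end{definition}

Inclusions and $\dn$ apply to tuples component by component.

\begin{theorem}[Simulation]\label{thm:sim}
Consider a circuit in dimension $n\ge3$ and a tuple $P$ of lower sets, each a finite union of closed convex polyhedra. Suppose that there are $R>0$ and tuples $\Gamma^0,\Gamma^1,\dots$ of non-empty subsets of $R\BB^2$ such that
\begin{equation}\label{eq:run}
\Gamma^i\subseteq P\quad\text{and}\quad\Gamma^{i+1}\subseteq\Psi_R(\dn\Gamma^i)\qquad\text{for all }i\ge0 .
\end{equation}
Then there are an invariance instance in $\R^n$, an integer $T\ge1$, and an affine map $\pi:\R^n\to\R^2$ such that the first components satisfy
\begin{equation}\label{eq:sandwich}
\Gamma^i_1\subseteq\pi(E_{iT})\subseteq\Psi^i(P)_1\qquad\text{for all }i\ge0.
\end{equation}
The instance has $B=\mathbf I_n$ and $|A|\le\frac12$, and both $U$ and $W$ contain the origin in their interiors. It is convex if all components of $P$ are convex.
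\end{theorem}

The proof is given in Appendix~\ref{app:sim}. Each gate is assigned its own part of the boundary of $E_k$, with its own range of normal directions. The matrix $A$ is a scaled rotation that carries the normals of one layer of gates to those of the next. Each wire is assigned a vertex of $W$. When the disturbance is at that vertex, only two facets of $U$ restrict the input, and they transmit exactly one planar set.

\subsection{Gates Acting on Functions}
Put $\langle y,z\rangle=(y-z,-y-z)$. Then $\langle y',z'\rangle\le\langle y,z\rangle$ if and only if $z'-z\ge|y'-y|$. Hence
\[
\epi f=\{\langle y,z\rangle\mid z\ge f(y)\}
\]
is a lower set for every $1$-Lipschitz $f:\R\to\R$. Consider a formula
\begin{equation}\label{eq:formula}
f_{\rm out}(y)=\vartheta\min_{\sigma\in\R^{n-2}}\max_j\big\{f_j(\ell_j(y,\sigma))+m_j(y,\sigma)\big\},
\end{equation}
where $\vartheta>0$, the functions $\ell_j$ and $m_j$ are affine, and no $\ell_j$ is constant. We associate with it the gate on $x=(y,\sigma,z)$ given by
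\[
F_jx=\langle\ell_j,\,z-m_j\rangle,\qquad Gx=\langle y,\vartheta z\rangle .
\]
If the minimum is attained and all $f_j$ and $f_{\rm out}$ are $1$-Lipschitz, this gate maps the sets $\epi f_j$ to $\epi f_{\rm out}$. The normals of $F_j$ are $(\nabla m_j\pm\nabla\ell_j,-1)$. Taking $\beta=-\ee_n$, we see that the gate is admissible whenever a non-zero linear functional maps the segments
\begin{equation}\label{eq:segments}
\nabla m_j+[-1,1]\nabla\ell_j
\end{equation}
to pairwise disjoint intervals.

\subsection{Squaring the Number of Oscillations}
Our circuits act on an oscillating function $f$ and a linear function $e$. The slope of $e$ records the amplitude of the oscillation, and lets a fixed circuit rescale by factors that become doubly exponentially small.

\begin{definition}\label{def:order}
A pair $(f,e)$ has \emph{order} $N$ if:
\begin{enumerate}
\item $f$ is $1$-Lipschitz with $f(0)=0$, and $e(y)=\eta y$ with $0<\eta\le1$;
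\item the odd part $t(y)=\frac12(f(y)-f(-y))$ satisfies $|t|\le\frac52\eta$ on $\R$;
\item $t$ takes the values $\pm\frac52\eta$ with alternating signs at some points $y_0<\dots<y_N$ of $[-1,1]$.
\end{enumerate}
\end{definition}

Let $\kappa=\eta/(2+\eta)$. In each line below, the middle expression is a gate of the form~\eqref{eq:formula}, which does not depend on $\eta$. The right-hand side is its value on such a pair.
\begin{align}
e^{\rm new}(y)&=\tfrac12\min_s\max\{e(y/6)-2s,\ e(s)\}=\tfrac1{12}\kappa\eta y,\label{g:e}\\
\hat f(y)&=\min_s\max\{f(y)-2s,\ e(s)\}=\kappa f(y),\label{g:mul}\\
g_\pm(y)&=\min_s\max\{\hat f(y)+s,\ e(\pm y)-s\}=\tfrac12(\kappa f(y)\pm\eta y),\label{g:avg}\\
p(y)&=\min_s\max\{g_+(s)-y,\ g_-(s)+y\}=\tfrac12\kappa f(2y/\eta).\label{g:div}
\end{align}
It remains to compose $p$ with $t$. In dimension four, one gate does this:
\begin{equation}\label{g:four}
\begin{split}
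f^{\rm new}(y)&=\tfrac12\min_{s,r}\max\{f(y)-s+r,\ f(-y)+s+r,\ p(s)-2r\}\\
&=\tfrac16\big(f(y)+f(-y)+p(t(y))\big).
\end{split}
\end{equation}
In dimension three, the variable $r$ is not available. We then require $f$ to be odd, which rules out convexity. With $H$ the inverse of $s\mapsto4s+p(s)$, we use
\begin{align}
g(y)&=\min_s\max\{f(y)-2s,\ p(s)+2s\}=\tfrac12\big(f(y)+p(H(f(y)))\big),\label{g:three1}\\
f^{\rm new}(y)&=\tfrac12\min_s\max\{g(y)+s,\ f(-y)-2s\}=\tfrac16\,p(H(f(y))).\label{g:three2}
\end{align}

\begin{lemma}\label{lem:square}
Let $n\in\{3,4\}$ and let $(f,e)$ have order $N$, with $f$ odd if $n=3$.
\begin{enumerate}
\item The gates are admissible and the stated identities hold. All the computed functions are $1$-Lipschitz and vanish at $0$.
\item The pair $(f^{\rm new},e^{\rm new})$ has order $N^2$, and $f^{\rm new}$ is odd if $n=3$.
\item Give $p$ the \emph{working interval} $[-\frac52\eta,\frac52\eta]$, and all other functions the working interval $[-5,5]$. For $y$ in the working interval of its output, each gate has a minimizer with $|\sigma|\le5$ at which all inputs are evaluated within their working intervals.
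\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:lower}. Starting from order $3$, one reaches order $3^{2^i}$ after $i$ passes through the circuit. Theorem~\ref{thm:sim} transfers these oscillations to a projection of $E_{iT}$.

\section{Consequences for Controller Synthesis}\label{sec:cons}
In the first two corollaries, $I_k$ denotes the iterates of either doubly exponential example: the invariance instance in $\R^3$ or the convex instance in $\R^4$. The proofs are in Appendix~\ref{app:cor}.

\subsection{Lifted Descriptions}
Implicit sets, constrained zonotopes, and mixed-integer encodings describe a set by means of auxiliary variables. The face-counting argument of~\cite{Goe} shows that this saves at most one exponential.

\begin{corollary}\label{cor:lift}
Suppose that $I_k$ is an affine image of a subset of $\R^d\times\{0,1\}^b$ defined by $M$ linear inequalities and any number of linear equations. Then $M+b=2^{\Omega(k)}$.
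\end{corollary}

For convex instances, the scenario tree of~\cite{SM} is therefore worst-case optimal up to the constant in the exponent. Without disturbances, $O(k)$ inequalities suffice for such instances.

\subsection{Maximal HCI Sets and Controllers}
The growth also affects the final result of the synthesis. Since $|A|\le\frac12$, there is a box $K_\infty\supseteq K$ with $AK_\infty+U+W\subseteq K_\infty$. Let $\psi_k$ be the property that the state lies in $K$ at times $0,\dots,k$ and in $K_\infty$ at all times.

\begin{corollary}\label{cor:ctrl}
The property $\psi_k$ has an automaton with $k+3$ states for which~\eqref{eq:iter} is stationary from step $k$ on, and the maximal HCI set needs $2^{2^{\Omega(k)}}$ hyperplanes.

Moreover, let $\mu_j:I_j\to U$, for $1\le j\le k$, satisfy $Ax+\mu_j(x)+W\subseteq I_{j-1}$ for all $x\in I_j$. If each $\mu_j$ is affine on every cell of some family of $M$ hyperplanes, then $M=2^{2^{\Omega(k)}}$.
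\end{corollary}

\subsection{Comparison with Discretization}
The $\varepsilon$-expansion scheme of~\cite{ZZC}, which has a counterpart for invariance in~\cite{RT}, runs the iteration with $W+\varepsilon\BB^n$ in place of $W$. It stops at the first $k$ with $I_k\subseteq I_{k+1}+\varepsilon\BB^n$ and returns $I_{k+1}$.

\begin{corollary}\label{cor:eps}
There is a family of convex instances in $\R^5$, indexed by $\varepsilon\in(0,\frac12]$, on which the $\varepsilon$-expansion scheme returns a polytope with $2^{2^{\Omega(1/\varepsilon)}}$ facets as $\varepsilon\to0$. All have $B=\mathbf I_5$. The entries of $A$, the sets $U,W,K$, and the numbers of their facets are bounded independently of $\varepsilon$.
\end{corollary}

A uniform grid of mesh $\varepsilon$ covers the same safe sets with $O(\varepsilon^{-5})$ boxes. Avoiding discretization thus gives no worst-case guarantee of a smaller description.

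\section{Conclusion}\label{sec:concl}
Disturbances raise the worst-case size of the exact backward iterates from singly to doubly exponential. This happens from dimension three on, and from dimension four on for convex instances. A method with a better worst-case guarantee must keep the sets implicit, which still costs one exponential, or approximate them. We do not know the thresholds for single-input systems or for box-shaped $U$ and $W$. We also do not know whether the growth persists under random perturbations of the data.

\appendix
\section{Proof of Statements}
\subsection{Proof of Lemma~\ref{lem:proj} and Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Take $N=\h(Y)$ hyperplanes describing $Y$. A \emph{flat} is a non-empty intersection of some of them, including $\R^d$ itself. Each flat is an intersection of at most $d$ of them, so there are at most $\min\{2^N,(N+1)^d\}$ flats. For each flat, choose at most $n$ hyperplanes of $\R^n$ whose intersection is its image under $\pi$.

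A cell $Z$ is the relative interior of a polyhedron $\overline Z$ whose faces have flats as affine hulls. The set $\pi Z$ is the relative interior of $\pi\overline Z$, and every face of $\pi\overline Z$ is the image of a face of $\overline Z$. Hence the chosen hyperplanes cut out the affine hull of $\pi Z$. For each facet of $\pi\overline Z$, one of them contains the facet but not this affine hull. Thus $\pi Z$ is defined by sign conditions on the chosen hyperplanes, which proves the first bound.

The set $Y+C$ is a linear image of $Y\times C$. The complement of $Y\ominus C$ is the image of $(\R^n\setminus Y)\times C$ under $(y,c)\mapsto y-c$. This gives the second bound.
\end{proof}

For the planar bound we need a form of the theorem of~\cite{KLPS} without general position assumptions, since Pontryagin differences can contain isolated points and segments. We give a direct proof.

Let $Y\subseteq\R^2$ be polyhedral. A point is a \emph{corner} of $Y$ if it has no neighborhood in which $Y$ agrees with a (possibly empty) union of parallel lines. Removing the corners from the boundary of $Y$ leaves finitely many relatively open segments, rays, and lines, called \emph{edges}. Let $\s(Y)$ be one plus the number of corners and edges. The lines spanned by the edges, together with two lines through each corner, describe $Y$. Hence $\h(Y)\le2\s(Y)$.

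\begin{lemma}\label{lem:planar}
Fix a box and a convex polygon $C$, possibly degenerate. Then $\s(Y+C)=O(\s(Y))$ for all polyhedral subsets $Y$ of the box.
\end{lemma}

\begin{proof}
A \emph{crossing} of two sets is a common point of two non-parallel edges, one from each set. We use four facts.

(a) A corner of a Boolean combination of sets is a corner of one of them or a crossing of two of them. At any other point, all the sets are locally invariant in a common direction.

(b) A bounded set with $N$ corners has $\s\le4N+1$, because its edges form a simple plane graph on its corners. By (a), intersecting with a fixed bounded polyhedral set therefore multiplies $\s$ by at most a constant.

(c) For $d\ne0$ we have $\s(Y+\R_{\ge0}d)=O(\s(Y))$. To see this, draw the lines parallel to $d$ through all corners and along all edges parallel to $d$. Within an open strip between consecutive lines, the edges are disjoint and traverse the whole strip. There, $Y+\R_{\ge0}d$ is empty, the whole strip, or the open or closed part beyond one edge. On a drawn line it is empty, the whole line, or a half-line. Each strip and each line thus contributes $O(1)$ corners and edges.

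(d) Suppose that each of $Y,Y'$ is closed under adding $\R_{\ge0}d$ or under adding $-\R_{\ge0}d$. Then they have $O(\s(Y)+\s(Y'))$ crossings. Indeed, a line parallel to $d$ that meets an edge of such a set transversally meets its boundary nowhere else. If the lines of (c) are drawn for both sets, each strip and each line therefore contains at most one crossing.

We may assume that $C$ is not a point. Let $c_i$ be its vertices and put $C_i=c_i+\cone(C-c_i)$. Near any point, $C$ is either empty or agrees with some $C_i$. By compactness, there is $\zeta>0$ such that this holds on every square of side $4\zeta$. Partition the plane into half-open squares $S_a$ of side $\zeta$. On the $\zeta$-neighborhood of any $S_b$, the set $Y+C$ then agrees with a union of $O(1)$ sets of the form $(Y\cap S_a)+C_i$.

Each of these sets has $\s=O(\s(Y))$, by (b) and two applications of (c). Any two of them satisfy the hypothesis of (d): take $d=c_j-c_i$ if their cones are $C_i$ and $C_j$ with $i\ne j$, and any direction of the common cone otherwise. By (a), $Y+C$ has $O(\s(Y))$ corners in $S_b$. Only $O(1)$ squares $S_b$ are relevant, so (b) finishes the proof.
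\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The bound $2^{2^{O(k)}}$ follows from~\eqref{eq:step}. Put $J_k(q)=\bigcup_{q'}I_k(q,q')$. All these sets lie in a fixed box.

\emph{Dimension two.} For suitable fixed boxes $X_1,X_2$,
\[
J_k(q)\ominus W=X_1\setminus\big((X_2\setminus J_k(q))+(-W)\big).
\]
By Lemma~\ref{lem:planar} and fact (b), this operation multiplies $\s$ by at most a constant. So does adding $-BU$. A preimage under an invertible $A$ preserves $\s$. For singular $A$, the set $A^{-1}Y$ is a union of parallel lines with at most $\h(Y)$ edges. Intersecting with $K_{q,q'}$ costs another constant factor. Finally, the sets $K_{q,q'}$ are compact and disjoint for fixed $q$, so $\s$ is subadditive over the union defining $J_{k+1}(q)$. Hence $\max_q\s(J_k(q))=2^{O(k)}$, and so $\h(I_k)=2^{O(k)}$.

\emph{Dimension one.} If $W$ has positive length, only $O(1)$ components of $J_k(q)$ can contain a translate of $W$. So $J_k(q)\ominus W$ consists of $O(1)$ intervals, and $\h(I_{k+1})=O(1)$.

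\emph{Convex instances.} All $I_k$ are polytopes. Pontryagin differences and preimages do not increase the number of inequalities, and intersecting with $K$ adds $O(1)$. In the plane, adding $-BU$ adds $O(1)$ edges. In $\R^3$, adding $-BU$ multiplies the number of vertices by at most a constant, and the numbers of vertices and facets are linearly related by Euler's formula. This gives $O(k)$ and $2^{O(k)}$, respectively.

\emph{No disturbance.} If $W=\{0\}$, then $I_k(q,q')$ is the projection of the set of $(x,u_0,\dots,u_{k-1})$ that generate an allowed trajectory. The states are linear in these variables, so this set is described by $O(k)$ hyperplanes. Lemma~\ref{lem:proj} gives $\h(I_k)=2^{O(k)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}\label{app:sim}
We first rearrange the circuit so that different gates and wires use different normal directions. Delete all gates that do not influence an output. We will insert two kinds of nodes, both of which reproduce their input.

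An \emph{identity gate} has $Fx=Gx=(x_n+x_1,x_n-x_1)$. It is admissible.

A \emph{relay} is given by linearly independent vectors $a,b,c$. It has the input frame $x\mapsto(a\cdot x,b\cdot x)$, abbreviated $(a,b)$, and the additional constraint $c\cdot x\le0$. It may have any number of output frames $(a+\tau c,\,b+\tau'c)$ with $\tau,\tau'\ge0$. Each output, computed as in~\eqref{eq:gate} under the additional constraint, equals the input lower set. One inclusion follows from $c\cdot x\le0$. For the other, any values of $a\cdot x$ and $b\cdot x$ can be attained with $c\cdot x=0$.

An invertible linear change of variables within a node does not alter the map that it computes.

Call finite sets $N_1,N_2,\dots$ of vectors \emph{separated} if there are points $v_1,v_2,\dots$ with
\begin{equation}\label{eq:sep}
\nu\cdot(v_j-v_l)>0\qquad\text{for all }\nu\in N_j\text{ and }l\ne j .
\end{equation}
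This property is preserved when one invertible linear map is applied to all the sets.

\begin{lemma}\label{lem:ring}
Close a circuit in dimension $n\geq3$ into a loop by feeding its outputs to its inputs. By inserting identity gates and relays, and changing variables within nodes, one obtains a network with layers $0,\dots,T-1$ and the following properties.
\begin{enumerate}
\item[(R1)] Layer $0$ consists of one identity gate for each input. Every wire $j$ leads from an output frame $G_j$ of a node $o(j)$ to an input frame $F_j$ of a node $d(j)$ in the next layer modulo $T$.
\item[(R2)] There is a matrix $A$ with $|A|\le\frac12$ such that $\bar F_j=\bar G_jA$ for all wires $j$.
\item[(R3)] The sets of normals of the frames $F_j$, one set for each wire, are separated.
\item[(R4)] For a node $g$, let $N_g$ consist of the normals of its input frames, together with its vector $c=c_g$ if it is a relay. The sets $N_g$ are separated.
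\end{enumerate}
\end{lemma}

\begin{proof}
Using identity gates, arrange the circuit in levels, with level $0$ as in (R1), so that each level is fed by the preceding one cyclically.

The \emph{position} of a vector $\nu$ with $\nu_n>0$ is $(\nu_1/\nu_n,\nu_2/\nu_n)$. For $i\in\{1,2\}$, an \emph{$i$-slab} is a set $\{\nu\mid\nu_n>0,\ \nu_i/\nu_n\in J\}$, where $J$ is a bounded open interval. It is an open convex cone. Finite sets lying in pairwise disjoint $i$-slabs are separated: order the intervals, choose $\theta_j$ between the $j$-th and the next, and take $v_{j+1}-v_j=\ee_i-\theta_j\ee_n$.

\emph{Step 1: placing the gates.} In each gate, change variables so that $\alpha=\ee_2$ and $\beta=\ee_n$ in Definition~\ref{def:gate}. Its input frames then lie in disjoint $2$-slabs. A further change, acting on normals by $\nu\mapsto\nu+\nu_n(\theta\ee_1+\theta'\ee_2)$, translates all positions of the gate. Move the gates of each level far apart in both coordinates. Then the gates of a level lie in pairwise disjoint $1$-slabs, and all input frames of a level lie in pairwise disjoint $2$-slabs. We may assume that the intervals of these $2$-slabs lie in $(0,\bar\theta)$ for some $\bar\theta$.

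\emph{Step 2: moving within a slab.} Let $(a,b)$ and $(a',b')$ be frames with normals in a slab. For every sufficiently large $\Lambda$, four relays with all normals in that slab realize the chain
\[
(a,b)\to(a_*,b)\to(a_*,b_*)\to(\Lambda a',b_*)\to(\Lambda a',\Lambda b').
\]
Their vectors $c$ are $a_*-a$, $b_*-b$, $\Lambda a'-a_*$, and $\Lambda b'-b_*$. Choose $a_*,b_*$ in the slab, generic and so long that the first two of these vectors lie in the slab. Since $n\geq3$, genericity gives the linear independence required in each relay. The last two vectors lie in the slab for large $\Lambda$.

\emph{Step 3: connecting two levels.} We insert nine layers of relays. Consider a gate of the earlier level. Within its $1$-slab, use Step~2 to move the linear part of its output frame to a frame $(a,b)$ with $a_n=b_n$ and with distinct positions $(\theta,0)$ and $(\theta',0)$. The fifth relay has the vector $c$ with $c_n=a_n$ and position $(\theta,\bar\theta)$. The three positions are affinely independent, so $a,b,c$ are linearly independent. Both normals of the output $(a+\tau c,b+\tau c)$ have second position coordinate $\tau\bar\theta/(1+\tau)$, which can be any number in $(0,\bar\theta)$.

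For each input frame $F$ that the gate feeds, give the fifth relay an output in the $2$-slab of $F$. Within that $2$-slab, use Step~2 to move this output to $\Lambda\bar F$, with one $\Lambda$ for the whole level. Then rescale the variables of the later level so that its normals are multiplied by $\Lambda$. Treat the levels in order, and omit the rescaling on returning to level~$0$.

Now $\bar G_j=\bar F_j$ for all wires except those entering layer $0$. For those, $\bar G_j=\Lambda\bar F_j$, where $\Lambda$ can be taken arbitrarily large without changing the number $T\ge10$ of layers. In each layer, the sets $N_g$ lie in disjoint slabs of one kind, and so do the input frames. Thus (R3) and (R4) hold within each layer.

\emph{Step 4: separating the layers.} Take $\Lambda=\lambda^T$ with $\lambda\ge3$. Let $\mathcal O$ be the rotation by $2\pi/T$ in the plane of $\ee_1$ and $\ee_n$, and let $\Delta=\operatorname{diag}(\zeta,\dots,\zeta,1)$ with $\zeta>0$. Change variables in the nodes of layer $l$ so that each of their normals $\nu$ becomes $\lambda^{-l}\mathcal O^l\Delta\nu$. Along every wire, including those entering layer $0$, the normals of $F_j$ are now obtained from those of $G_j$ by applying $\lambda^{-1}\mathcal O$. This is (R2) with $A=\lambda^{-1}\mathcal O^{-1}$, and $|A|\le\sqrt2/3<\frac12$.

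For $0<l<T$, as $\zeta\to0$,
\[
\Delta\nu\cdot(\ee_n-\mathcal O^l\ee_n)\longrightarrow\nu_n\big(1-\cos(2\pi l/T)\big)>0 .
\]
For small $\zeta$, the points $\mathcal O^l\ee_n$ therefore separate the layers from each other. Add a large common multiple of $\mathcal O^l\ee_n$ to the points that separate the sets within layer $l$. This gives (R3) and (R4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Take the network and the matrix $A$ of Lemma~\ref{lem:ring}.

\emph{Step 1: witnesses.} For $s\ge0$ and each node $g$ in layer $s\bmod T$, we define a set $Z_g^s\subseteq\R^n$. Let $i=\lfloor s/T\rfloor$.

If $g$ is a gate of the original circuit, take its set of feasible points in the evaluation of $\Psi_R(\dn\Gamma^i)$, written in the new variables. This set is non-empty, because $g$ influences an output and all components of $\Gamma^{i+1}$ are non-empty.

Otherwise $g$ has a single incoming wire $j$. Let $\Gamma$ be the corresponding component of $\Gamma^i$ if $g$ is in layer $0$, and let $\Gamma=G_jZ^{s-1}_{o(j)}$ if not. Take the points $z$ in the span of $N_g$ with $F_jz\in\Gamma$, and with $c_g\cdot z=0$ if $g$ is a relay. The input frame and all output frames of $g$ map this set onto $\Gamma$.

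The sets $Z_g^s$ are non-empty and lie in one ball $R_1\BB^n$. By construction, and by~\eqref{eq:run} for layer $0$,
\begin{equation}\label{eq:wit}
F_jZ^s_{d(j)}\subseteq\dn G_jZ^{s-1}_{o(j)}
\end{equation}
whenever $s\ge1$ and $d(j)$ is in layer $s\bmod T$.

\emph{Step 2: locating the nodes.} Let $M>0$ bound $|F_jz|$, $|G_jz|$, and $|c_g\cdot z|$ for all wires, all relays, and all $|z|\le R_1$. By (R4) and scaling, there are points $\xi_g$ with $\nu\cdot(\xi_g-\xi_{g'})\ge2M$ for $\nu\in N_g$ and $g'\ne g$. Consequently, if $x\in\xi_{g'}+R_1\BB^n$ and $g\ne g'$, then
\begin{equation}\label{eq:far}
F_j(x-\xi_g)\le(-M,-M)\ \text{ if }d(j)=g,\qquad c_g\cdot(x-\xi_g)\le0\ \text{ if $g$ is a relay}.
\end{equation}
Put $\rho=R_1+\max_g|\xi_g|$. For each wire $j$, consider the condition on $x,x'\in\R^n$
\begin{equation}\label{eq:wire}
F_j(x-\xi_{d(j)})\le G_j(x'-\xi_{o(j)}).
\end{equation}
By (R2), it can be written as $\bar G_j(Ax-x')\le\gamma_j$ with a constant $\gamma_j\in\R^2$. Choose $L>0$ such that $|\bar G_j(Ax-x')-\gamma_j|\le L/2$ for all $j$ and all $x,x'\in\rho\BB^n$.

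\emph{Step 3: the sets $W$ and $U$.} Take points $w_j$ as in~\eqref{eq:sep} for (R3), translated so that their mean is zero. Averaging~\eqref{eq:sep} over $l$ gives $\nu\cdot w_j>0$ for the normals $\nu$ of $F_j$. After scaling, $\nu\cdot(w_j-w)\ge L$ for these normals and all $w\in\{w_l\mid l\ne j\}\cup\BB^n$. Define
\[
W=\conv\big(\{w_j\}_j\cup\BB^n\big),\qquad
U=\{u\in\rho'\BB^n\mid-\bar G_j(u+Aw_j)\le\gamma_j\text{ for all }j\},
\]
where $\rho'$ bounds $|x'-A(x+w)|$ for $x,x'\in\rho\BB^n$ and $w\in W$. The origin is interior to $W$. It is interior to $U$ because $-\bar F_jw_j\le(-L,-L)$ and $|\gamma_j|\le L/2$.

If $w\in W$ is written as a convex combination in which $w_j$ has weight $\theta_j$, then
\begin{equation}\label{eq:weights}
\bar F_j(w-w_j)\le-(1-\theta_j)(L,L).
\end{equation}
For $x,x'\in\rho\BB^n$, the input $u=x'-A(x+w)$ belongs to $U$ if and only if
\begin{equation}\label{eq:inU}
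\bar G_j(Ax-x')+\bar F_j(w-w_j)\le\gamma_j\qquad\text{for all }j .
\end{equation}
We claim that, for every $E\subseteq\rho\BB^n$ and every $x\in\rho\BB^n$,
\begin{equation}\label{eq:key}
\forall w\in W\ \exists u\in U:\ A(x+w)+u\in E
\quad\Longleftrightarrow\quad
\forall j\ \exists x'\in E:\ \eqref{eq:wire}\text{ holds}.
\end{equation}
For the forward direction, take $w=w_j$ and read the $j$-th condition of~\eqref{eq:inU}. For the converse, given $w$, choose a wire $j$ of largest weight and a point $x'\in E$ satisfying~\eqref{eq:wire} for this wire. The $j$-th condition of~\eqref{eq:inU} holds by~\eqref{eq:weights}. Every other wire has weight at most $\frac12$, so its condition holds by~\eqref{eq:weights} and the choice of $L$. This argument does not require $E$ to be convex.

\emph{Step 4: the safe set.} Let $K_0$ be the polytope of all $x\in\rho\BB^n$ with $c_g\cdot(x-\xi_g)\le0$ for every relay $g$. For a wire $j$ entering layer $0$, let $P_j$ be the corresponding component of $P$. With $j$ ranging over these wires, put
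\[
K=(K_0+W)\cap\bigcap\nolimits_j\{x\mid F_j(x-w_j-\xi_{d(j)})\in P_j\}.
\]
This is a P-collection, and a polytope if all $P_j$ are convex. The operation $\ominus\,W$ distributes over intersections. Using~\eqref{eq:cancel} for the first set, and using~\eqref{eq:weights}, $w_j\in W$, and $\dn P_j=P_j$ for the others, we get
\begin{equation}\label{eq:E0}
E_0=K_0\cap\bigcap\nolimits_j\{x\mid F_j(x-\xi_{d(j)})\in P_j\}.
\end{equation}
By~\eqref{eq:E} and~\eqref{eq:key}, a point $x\in E_0$ lies in $E_{k+1}$ exactly when, for every wire $j$, some $x'\in E_k$ satisfies~\eqref{eq:wire}.

\emph{Step 5: the upper inclusion.} Feed $P$ to layer $0$ and evaluate the network layer after layer, going around the loop repeatedly. For a wire $j$ entering layer $k\bmod T$, let $P_j^k$ be the lower set that it carries after $k$ steps. We claim that
\[
F_j(x-\xi_{d(j)})\in P_j^k\qquad\text{for all }x\in E_k .
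\]
For $k=0$ this is~\eqref{eq:E0}. Let $x\in E_{k+1}$, let $j$ enter layer $(k+1)\bmod T$, and take $x'\in E_k$ satisfying~\eqref{eq:wire}. By induction, $x'-\xi_{o(j)}$ satisfies the input constraints of the node $o(j)$. It also satisfies its relay constraint, if there is one, because $x'\in K_0$. Hence $G_j(x'-\xi_{o(j)})\in P_j^{k+1}$. The claim follows from~\eqref{eq:wire}, since $P_j^{k+1}$ is a lower set.

\emph{Step 6: the lower inclusion.} We show by induction on $k$ that
\[
\xi_g+Z_g^s\subseteq E_k\qquad\text{for all }s\ge k\text{ and all $g$ in layer }s\bmod T .
\]
Let $x\in\xi_g+Z_g^s$. For $k=0$, the constraints of~\eqref{eq:E0} belonging to $g$ hold by the definition of $Z_g^s$ and by $\Gamma^i\subseteq P$. Those belonging to other nodes hold by~\eqref{eq:far}, since the lower set $P_j$ contains the non-empty set $F_jZ^0_{d(j)}\subseteq M\BB^2$.

Now let $s\ge k+1$ and consider a wire $j$. If $d(j)=g$, then~\eqref{eq:wit} gives a point $x'\in\xi_{o(j)}+Z^{s-1}_{o(j)}\subseteq E_k$ satisfying~\eqref{eq:wire}. If $d(j)\ne g$, choose $s'\ge k$ congruent to the layer of $o(j)$, and any $x'\in\xi_{o(j)}+Z^{s'}_{o(j)}\subseteq E_k$. Then~\eqref{eq:wire} holds by~\eqref{eq:far}. Thus $x\in E_{k+1}$.

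Finally, let $j$ be the wire entering the first node of layer $0$, and put $\pi(x)=F_j(x-\xi_{d(j)})$. Steps~5 and~6 with $k=s=iT$ give~\eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:square} and Theorem~\ref{thm:main}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
\emph{Admissibility.} In~\eqref{g:div}, the segments~\eqref{eq:segments} have $y$-components $-1$ and $1$. In~\eqref{g:four}, the sum of the $s$- and $r$-components maps them to $\{0\}$, $\{2\}$, and $[-3,-1]$. In all other gates, their $s$-components are disjoint.

\emph{Identities.} In \eqref{g:e}, \eqref{g:mul}, \eqref{g:avg}, and~\eqref{g:three2}, one term increases in $s$ and the other decreases, so the minimum is attained where they agree. The minimizers are, respectively,
\[
\frac{\eta y}{6(2+\eta)},\qquad\frac{f(y)}{2+\eta},\qquad\frac{\pm\eta y-\hat f(y)}2,\qquad\frac{f(-y)-g(y)}3 .
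\]
In~\eqref{g:div}, the maximum equals $\frac12\kappa f(s)+|\frac12\eta s-y|$. Since $\kappa\le\eta/2$, it is minimized at $s=2y/\eta$, and $p$ is $\frac12$-Lipschitz.

In~\eqref{g:four}, the maximum of the first two terms is $\frac12(f(y)+f(-y))+|t(y)-s|+r$. We have $\min_r\max\{a+r,b-2r\}=\frac13(2a+b)$, attained at $r=\frac13(b-a)$. It remains to minimize $2|t(y)-s|+p(s)$, which gives $s=t(y)$.

In~\eqref{g:three1}, the first term decreases in $s$ and the second increases. They agree at $s=H(f(y))$. Here $p$ is odd and $\frac12$-Lipschitz, so $H$ is odd, increasing, and $1$-Lipschitz, with
\begin{equation}\label{eq:H}
|v|/5\le|H(v)|\le|v| .
\end{equation}
The value of~\eqref{g:three2} is $\frac16(2g(y)+f(-y))$, and $f(-y)=-f(y)$. This proves all the identities. Assertion~(1) follows from their right-hand sides. Assertion~(3) follows from the listed minimizers, with $r=0$ in gates that do not use $r$, together with $|t|\le\frac52\eta$ and~\eqref{eq:H}.

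\emph{Order.} Let $H$ be the identity when $n=4$, so that~\eqref{eq:H} holds in both dimensions. The new slope is $\eta^{\rm new}=\kappa\eta/12$, and the odd part of $f^{\rm new}$ is
\[
t^{\rm new}=\tfrac{\kappa}{12}\,t\circ\varphi,\qquad\varphi(y)=2H(t(y))/\eta .
\]
For $n=3$ we have $f^{\rm new}=t^{\rm new}$. In both cases $|t^{\rm new}|\le\frac52\eta^{\rm new}$.

By~\eqref{eq:H}, the numbers $\varphi(y_0),\dots,\varphi(y_N)$ alternate in sign and have modulus at least $1$. On each interval $[y_{l-1},y_l]$, the continuous function $\varphi$ therefore takes the values $y_0,\dots,y_N$ at successive points, in increasing or decreasing order. The order reverses from one interval to the next. Concatenate these $N$ lists of points, omitting the first point of each list after the first. This gives $N^2+1$ points at which $t^{\rm new}$ takes the values $\pm\frac52\eta^{\rm new}$ with alternating signs.
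\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Proposition~\ref{prop:upper}. The scalar instance $x^+=u+w$ with $U=W=K=[-1,1]$ has $I_k=[-1,1]$, which settles $n=1$. Taking a product with it raises the dimension by one, preserves convexity, and does not decrease $\h(I_k)$. Five lower bounds remain.

\emph{Convex instances for $n=4$, and general instances for $n=3$.} The function
\[
f_*(y)=\tfrac13\big(|y+1|-1\big)+\tfrac23\big(|y-\tfrac13|-\tfrac13\big)
\]
is convex and $1$-Lipschitz, and vanishes at $0$. Its odd part $t_*$ takes the values $-\frac19,\frac19,-\frac19,\frac19$ at $-1,-\frac13,\frac13,1$. It is affine between these points and constant on each side of $[-1,1]$. Let $f_0=f_*$ if $n=4$, let $f_0=t_*$ if $n=3$, and let $e_0(y)=\frac2{45}y$. Then $(f_0,e_0)$ has order $3$. By Lemma~\ref{lem:square}, the pair $(f_i,e_i)$ obtained after $i$ passes through the circuit has order $3^{2^i}$.

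To meet the condition $\Gamma^i\subseteq P$, we shift the functions. Adding a constant to both inputs adds the same constant to all intermediate functions and half of it to both outputs. It does not change the minimizers. Hence, for $P=(\epi(f_0-20),\epi(e_0-20))$,
\[
\Psi^i(P)=\big(\epi(f_i-20\cdot2^{-i}),\ \epi(e_i-20\cdot2^{-i})\big).
\]
Let $\Gamma^i$ consist of the graphs of these two shifted functions over $[-5,5]$, in the coordinates $\langle y,z\rangle$. These sets are uniformly bounded, and $\Gamma^0\subseteq P$. For $i\ge1$ and $|y|\le5$,
\[
f_i(y)-20\cdot2^{-i}\ge-15\ge f_0(y)-20,
\]
and likewise for $e_i$. So $\Gamma^i\subseteq P$ for all $i$.

By Lemma~\ref{lem:square}(3) and induction along the circuit, there is $R$ independent of $i$ with the following property. In the evaluation of $\Psi_R(\dn\Gamma^i)$, the output of each gate contains the graph of its shifted function over its working interval. Thus~\eqref{eq:run} holds, and Theorem~\ref{thm:sim} provides an instance. It is convex when $n=4$.

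By~\eqref{eq:sandwich}, the graph $\Gamma^i_1$ lies on the boundary of $\pi(E_{iT})$. It is therefore covered by $N=\h(\pi(E_{iT}))$ lines. So $f_i$, and hence its odd part, has $O(N^2)$ affine pieces on $[-1,1]$. By Definition~\ref{def:order}(3), the odd part has at least $3^{2^i}$ pieces. For a given $k$, take $i=\lceil k/T\rceil$. By Lemma~\ref{lem:proj} and at most $T$ applications of~\eqref{eq:step}, $N$ is bounded by a fixed polynomial in $\h(I_k)$. It follows that $\h(I_k)=2^{2^{\Omega(k)}}$.

\emph{Convex instances for $n=3$.} Use the single admissible gate
\begin{align*}
f_{i+1}(y)&=\tfrac13\min_s\max\{f_i(3y+2)+s,\ f_i(3y-2)-s\}\\
&=\tfrac16\big(f_i(3y+2)+f_i(3y-2)\big),
\end{align*}
with $f_0(y)=|y|$ and $P=\epi f_0$. By induction, $f_i$ is convex and $1$-Lipschitz, satisfies $f_i(y)\ge|y|$ with equality for $|y|\ge1$, and has $2^i$ breakpoints in $(-1,1)$. Indeed, each breakpoint $b$ of $f_i$ gives the two breakpoints $(b\pm2)/3$ of $f_{i+1}$.

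Let $\Gamma^i$ be the graph of $f_i$ over $[-1,1]$. Then $\dn\Gamma^i=\epi f_i\subseteq P$, and the minimizers for $|y|\le1$ are uniformly bounded. So~\eqref{eq:run} holds. Theorem~\ref{thm:sim} gives a convex instance with $\h(\pi(E_{iT}))\ge2^i$. As before, $\h(I_k)=2^{\Omega(k)}$.

\emph{General instances for $n=2$.} In the running example, $K$ has four disjoint convex components, so $E_0=D$ by~\eqref{eq:cancel}. By~\eqref{eq:E}, a point $x\in D$ lies in $E_{k+1}$ if and only if
\[
x+W\subseteq A^{-1}E_k+\conv\{-v,v\}+W .
\]
This holds if $x\in A^{-1}E_k+\{-v,v\}$. Conversely, suppose that it holds and that $x_1>0$; the case $x_1<0$ is symmetric. Write
\[
x+(0,\tfrac18)=a+\tau v+w,\qquad a\in A^{-1}E_k,\quad|\tau|\le1,\quad w\in W .
\]
Here $|x_1-1|\le\frac18$, $|a_1|<\frac18$, and $x_2,a_2$ are integers. Subtracting the first coordinate from the second gives $|a_2-(x_2-1)|\le\frac12$, so $a_2=x_2-1$. The second coordinate then forces $\tau=1$ and $w=(0,\frac18)$. Hence $x=a+v$, and
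\[
E_{k+1}=D\cap(A^{-1}E_k+\{-v,v\}).
\]
The parts of $E_{k+1}$ at heights $\pm1$ are thus affine copies of the part of $E_k$ at height $0$. The part of $E_{k+1}$ at height $0$ consists of disjoint copies of the parts of $E_k$ at heights $\pm1$. So $E_k$ has at least $2^{k/2}$ components. The number of components is at most the number of cells, so $\h(E_k)$ and $\h(I_k)$ are $2^{\Omega(k)}$.

\emph{Convex instances for $n=2$.} Let $A$ be a rotation by an irrational multiple of $\pi$, and take $W=\BB^2$, $U=-A\BB^2$, and $K=2\BB^2$. By~\eqref{eq:E} and~\eqref{eq:cancel}, $E_k=\bigcap_{j=0}^kA^{-j}\BB^2$. This polygon has $4(k+1)$ edges, all tangent to the Euclidean unit circle. A Pontryagin difference does not increase the number of edges, so $I_k$ has at least as many.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:lift}, \ref{cor:ctrl}, and~\ref{cor:eps}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:lift}]
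Fix the binary variables and restrict to the affine subspace given by the equations. By Lemma~\ref{lem:proj}, the image of the resulting polyhedron has $\h\le n2^M$. Taking the union over the binary variables gives $\h(I_k)\le n2^{M+b}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ctrl}]
Use states $q_k,\dots,q_0,q_{-1}$, with initial state $q_k$, and a rejecting sink. Put $K_{q_j,q_{j-1}}=K$ for $0\le j\le k$ and $K_{q_{-1},q_{-1}}=K_\infty$. All other transitions lead to the sink and are removed. Since $K_\infty\subseteq\pre(K_\infty)$, the component at $(q_{-1},q_{-1})$ never changes. By induction, the $i$-th iterate of~\eqref{eq:iter} has the component $I_{\min\{i,j\}}$ at $(q_j,q_{j-1})$. The iteration is therefore stationary from step $k$ on, and its limit has $I_k$ as a component.

Extend each $\mu_j$ to $\R^n$ so that it remains affine on every cell, and apply $\mu_k,\dots,\mu_1$ in turn. An initial state $x$ lies in $I_k$ if and only if, for all disturbance sequences, the first $k+1$ states lie in $K$ and the first $k$ inputs lie in $U$. The ``only if'' part is the hypothesis on $\mu_j$, and the ``if'' part follows from the definition of $I_k$.

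Fix the cells visited at times $0,\dots,k-1$. There are at most $(2M+1)^{nk}$ choices. For each choice, the states and inputs are affine in $(x,w_0,\dots,w_{k-1})\in\R^{n(k+1)}$. The points that have all disturbances in $W$, follow the chosen cells, and violate a constraint form a set described by $O(k(M+1))$ hyperplanes. The complement of $I_k$ is the union of the projections of these sets. Lemma~\ref{lem:proj} gives $\h(I_k)\le(k(M+2))^{O(k)}$, and hence $M=2^{2^{\Omega(k)}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eps}]
Let $(A,U,W,K)$ be the convex instance in $\R^4$, with its sets $E_k$. Since $\h(I_{k+1})$ is polynomially bounded in $\h(E_k)$, we have $\h(E_k)=2^{2^{\Omega(k)}}$.

In the first four coordinates, use the matrix $A$, the disturbance set $W+(1-\varepsilon)\BB^4$, the input set $U+(-A\BB^4)$, and the safe set $K+\BB^4$. In the fifth coordinate, use the independent system
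\[
x^+=(1+2\varepsilon)x+u+w,\qquad|u|\le1+4\varepsilon,\quad|w|\le1-\varepsilon,\quad|x|\le4 .
\]
The expanded disturbance set is $(W+\BB^4)\times[-1,1]$, so the iterates of the scheme are products $I_k'\times[-r_k,r_k]$. By~\eqref{eq:E} and~\eqref{eq:cancel}, $I_k'\ominus(W+\BB^4)=E_k$ for all $k$. Hence $I_k'$ is a full-dimensional polytope with at least $\h(E_k)$ facets.

In the fifth coordinate, $r_0=4$ and $r_{k+1}=(r_k+4\varepsilon)/(1+2\varepsilon)$, so $r_k=2+2(1+2\varepsilon)^{-k}$. If $k+1\le1/(2\varepsilon)$, then $(1+2\varepsilon)^{k+1}<3$, and therefore
\[
r_k-r_{k+1}=4\varepsilon(1+2\varepsilon)^{-k-1}>\varepsilon .
\]
The stopping test fails for all such $k$. It eventually succeeds, because a decreasing sequence of non-empty compact sets converges in the Hausdorff metric. The scheme thus returns an iterate of index greater than $1/(2\varepsilon)$, which has $2^{2^{\Omega(1/\varepsilon)}}$ facets.
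\end{proof}

\end{document}
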